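# A Short Convergence Proof for an Unrolled Network for Joint Image and Sensitivity Estimation in Parallel MR Imaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** BPMRI-Net, due to Yang, Wang, Wang, Sun, and Xu, reconstructs a magnetic resonance image and the coil sensitivities by alternating two learned updates. Its authors proved linear convergence under three hypotheses: bounded iterates, Lipschitz sub-networks, and explicit restrictions on the step sizes and regularization weights. We give a short, self-contained proof of their theorem with the same rate and error bound. The two updates are instances of one formula, and one exact identity for that formula replaces the second derivatives, the strong convexity arguments, the four gradient estimates, and the gradient-step lemma of the original proof. Under the same hypotheses, we also show that the rate can be taken to be $7/9$, and that all sequences obeying the same bounds have the same limit.

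**Key words.** Parallel MR imaging, unrolled network, bilinear inverse problem, contraction, linear convergence.

**AMS subject classifications.** 65K10, 94A08, 47H10

## 1. Introduction

Parallel magnetic resonance (MR) imaging shortens a scan by recording under-sampled Fourier data with $N_c$ coils at once. Coil $l$ measures

$$
\mathbf y_l=\mathbf A(\mathbf s_l\odot\mathbf u)+\text{noise},\qquad l=1,\dots,N_c. \tag{1.1}
$$

Here $\mathbf u\in\mathbb C^N$ is the image, $\mathbf s_l\in\mathbb C^N$ is the sensitivity of the coil, $\odot$ is the entrywise product, and $\mathbf A\in\mathbb C^{M\times N}$ is a sampled Fourier transform. If the sensitivities are unknown, the reconstruction problem is bilinear.

Yang, Wang, Wang, Sun, and Xu [11] approach this problem through proximal alternating linearized minimization (PALM) [3], with trained networks in place of the two proximal maps. They call the result BPMRI-Net. Their main theorem [11, Theorem 3.16] gives linear convergence with an explicit rate, provided the iterates are bounded, the networks are Lipschitz, and the parameters lie in prescribed ranges.

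Their proof computes four blocks of second derivatives, and from these obtains two strong convexity statements and four Lipschitz estimates [11, Lemma 3.12 and Appendix A]. It adds a lemma on gradient steps for smooth strongly convex functions [11, Lemma 3.14], based on [9, 10]. These results are then combined for each update in turn [11, Lemma 3.15].

We show that a single algebraic identity does all of this work. Model (1.1) is symmetric in its two factors, so only one update has to be examined. It is linear in each factor, so differences can be computed exactly.

### 1.1. Our contributions

1. We prove [11, Theorem 3.16] at full strength (Theorem 3.8). Beyond elementary norm inequalities, the proof uses one identity, the eigenvalue formula for the norm of a Hermitian matrix, and a geometric series. It relies on no cited result.
2. Under the same hypotheses, the same estimates give the rate $7/9$ and a common limit for all sequences obeying the same bounds (Corollary 3.9). If the sub-networks enforce those bounds, every initialization leads to that limit. Dependence on the initialization is left unresolved in [11, section 5].

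### 1.2. Related work

The closest work is [11], which contains the only earlier proof of the theorem that we know of. We keep its strategy of contracting successive differences. The split norm, the pair of recursions (3.8), and the rate $q$ all come from there. Our simplification lies mainly in how the recursions are obtained. The final geometric series is Banach's argument [2].

For one block of variables, Ryu et al. [9, Theorem 1] bound the contraction factor of a gradient step followed by a Lipschitz denoiser, assuming a smooth, strongly convex data term. Treating a least-squares gradient step as an affine map is standard, and is used for plug-and-play methods in [1]. Block iterations governed by systems of Lipschitz inequalities are classical; see Robert, Charnay, and Musy [8].

Direct estimates of differences of bilinear least-squares gradients appear in blind deconvolution [6, Lemma 5.19], where the symmetry between the factors has also been used [7, Lemma 6.14]. Our identity is an expansion of this familiar kind. We keep its positive semidefinite term intact and estimate only the remainder, which yields exactly the constants of [11].

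Gan et al. [5] and Chen, Liu, and Zhang [4] analyze other learned block methods. They prove stationarity results under different hypotheses.

### 1.3. Organization of the paper

Section 2 puts the two updates into a common form. Section 3 contains the whole proof of the theorem. Section 4 gives three scalar examples, and section 5 concludes. Appendix A proves the additional corollary.

## 2. The method

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. A bar denotes entrywise conjugation, and $^*$ denotes the conjugate transpose. The matrix $\mathbf A$ may be any nonzero complex matrix.

### 2.1. Model

For weights $\alpha,\beta>0$, the smooth part of the objective in [11] is

$$
H=\frac12\sum_{l=1}^{N_c}\|\mathbf A(\mathbf s_l\odot\mathbf u)-\mathbf y_l\|^2+\frac\alpha2\|\mathbf u\|^2+\frac\beta2\sum_{l=1}^{N_c}\|\mathbf s_l\|^2 .
$$

Define

$$
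g_l(\mathbf x,\mathbf w)=\overline{\mathbf w}\odot\mathbf A^*\big(\mathbf A(\mathbf w\odot\mathbf x)-\mathbf y_l\big). \tag{2.1}
$$

Since $\odot$ is commutative, the partial gradients that define the algorithm [11, (2.5), (2.6)] are

$$
\nabla_{\mathbf u}H=\alpha\mathbf u+\sum_{l=1}^{N_c} g_l(\mathbf u,\mathbf s_l),\qquad \nabla_{\mathbf s_l}H=\beta\mathbf s_l+g_l(\mathbf s_l,\mathbf u).
$$

### 2.2. Unrolled network

Given sub-networks $F_u,F_s:\mathbb C^N\to\mathbb C^N$ and step sizes $\eta_u,\eta_s>0$, BPMRI-Net is the iteration

$$
\begin{aligned}
\mathbf u^{(k+1)}&=F_u\Big((1-\eta_u\alpha)\,\mathbf u^{(k)}-\eta_u\sum_{l=1}^{N_c}g_l(\mathbf u^{(k)},\mathbf s_l^{(k)})\Big),\\
\mathbf s_l^{(k+1)}&=F_s\Big((1-\eta_s\beta)\,\mathbf s_l^{(k)}-\eta_s\,g_l(\mathbf s_l^{(k)},\mathbf u^{(k+1)})\Big),\qquad l=1,\dots,N_c .
\end{aligned} \tag{2.2}
$$

Each line updates one block $\mathbf x$ with the help of other blocks $\mathbf w=(\mathbf w_l)_{l\in J}$, by the rule

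$$
\Phi(\mathbf x,\mathbf w)=F\Big((1-\eta\mu)\,\mathbf x-\eta\sum_{l\in J}g_l(\mathbf x,\mathbf w_l)\Big). \tag{2.3}
$$

The two cases are as follows.

| Update | $\mathbf x$ | $J$ | $\mathbf w_l$ | $F$ | $\eta$ | $\mu$ |
|---|---|---|---|---|---|---|
| image | $\mathbf u^{(k)}$ | $\{1,\dots,N_c\}$ | $\mathbf s_l^{(k)}$ | $F_u$ | $\eta_u$ | $\alpha$ |
| sensitivity $l$ | $\mathbf s_l^{(k)}$ | $\{l\}$ | $\mathbf u^{(k+1)}$ | $F_s$ | $\eta_s$ | $\beta$ |

## 3. Convergence

The definition, the two assumptions, and the condition below are Definition 3.1, Assumptions 3.4 and 3.6, and Condition 3.10 of [11].

**Definition 3.1 (Split norm).** For the stacked vector $\mathbf z=(\mathbf u,\mathbf s_1,\dots,\mathbf s_{N_c})$, set $\|\mathbf z\|_{\rm split}=\|\mathbf u\|+\sum_l\|\mathbf s_l\|$. The triangle inequality gives $\|\mathbf z\|\le\|\mathbf z\|_{\rm split}$.

**Assumption 3.2 (Bounded iterates).** The constants $B_u,B_s>0$ satisfy $\|\mathbf u^{(k)}\|\le B_u$ and $\|\mathbf s_l^{(k)}\|\le B_s$ for every $k\ge0$ and every $l$.

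**Assumption 3.3 (Lipschitz sub-networks).** Both $F_u$ and $F_s$ are $(1+L)$-Lipschitz, where $0<L<1$.

Set

$$
L_{uu}=\alpha+N_cB_s^2\|\mathbf A\|^2,\qquad L_{ss}=\beta+B_u^2\|\mathbf A\|^2,\qquad L_{su}=2\|\mathbf A\|^2B_uB_s+\max_l\|\mathbf A^*\mathbf y_l\|.
$$

**Condition 3.4.** The step sizes obey

$$
\begin{aligned}
\frac{2+3L}{3\alpha(1+L)}&<\eta_u<\min\Big\{\frac{4+3L}{3L_{uu}(1+L)},\ \frac1{3(1+L)L_{su}}\Big\},\\
\frac{2+3L}{3\beta(1+L)}&<\eta_s<\min\Big\{\frac{4+3L}{3L_{ss}(1+L)},\ \frac1{3(1+L)L_{su}N_c}\Big\}.
\end{aligned} \tag{3.1}
$$

*Remark 3.5.* The theorem in [11] also assumes lower bounds on $\alpha$ and $\beta$ [11, Condition 3.8]. Those bounds express that the two intervals in (3.1) are nonempty, so we do not need them separately.

Define

$$
\begin{gathered}
a=(1+L)\max\{|1-\eta_u\alpha|,\ |1-\eta_uL_{uu}|,\ |1-\eta_s\beta|,\ |1-\eta_sL_{ss}|\},\\
b=(1+L)\eta_uL_{su},\qquad c=(1+L)\eta_sL_{su}N_c,\qquad q=\frac{a+b}{1-c}.
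\end{gathered} \tag{3.2}
$$

This $q$ is exactly the rate in [11, Theorem 3.16].

**Property 3.6.** *Under Condition 3.4, we have $a,b,c<1/3$ and $0<q<1$.*

*Proof.* With $\theta=1/(3(1+L))$, the inequalities (3.1) read

$$
1-\theta<\eta_u\alpha\le\eta_uL_{uu}<1+\theta,\qquad 1-\theta<\eta_s\beta\le\eta_sL_{ss}<1+\theta,\qquad b,c<\tfrac13 .
$$

Thus $a<(1+L)\theta=1/3$, and $0<a+b<2/3<1-c$. ∎

Two things must be controlled: the sub-networks may expand distances, and each block depends on the others. The key idea is to write a difference of two values of $g_l$ as a positive semidefinite matrix applied to $\mathbf x-\mathbf x'$, plus a remainder controlled by $\mathbf w_l-\mathbf w_l'$. The matrix combines with the term $(1-\eta\mu)\mathbf x$ to offset the expansion, and the remainder accounts for the coupling.

**Lemma 3.7.** *Let Assumption 3.3 hold, and let $\Phi$ be either update in (2.3). Put $(R,r)=(B_u,B_s)$ for the image update and $(R,r)=(B_s,B_u)$ for a sensitivity update. If $\|\mathbf x'\|\le R$ and $\|\mathbf w_l\|,\|\mathbf w_l'\|\le r$ for all $l\in J$, then*

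$$
\|\Phi(\mathbf x,\mathbf w)-\Phi(\mathbf x',\mathbf w')\|\le a\|\mathbf x-\mathbf x'\|+(1+L)\eta L_{su}\sum_{l\in J}\|\mathbf w_l-\mathbf w'_l\|. \tag{3.3}
$$

*Proof.* Let $Q=\mathbf A^*\mathbf A$, $W_l=\operatorname{diag}(\mathbf w_l)$, and $W_l'=\operatorname{diag}(\mathbf w'_l)$. Then $g_l(\mathbf x,\mathbf w_l)=W_l^*(QW_l\mathbf x-\mathbf A^*\mathbf y_l)$, and multiplying out verifies the identity

$$
\begin{aligned}
g_l(\mathbf x,\mathbf w_l)-g_l(\mathbf x',\mathbf w_l')&=W_l^*QW_l(\mathbf x-\mathbf x')+\mathbf e_l,\\
\mathbf e_l&=W_l^*Q(W_l-W_l')\mathbf x'+(W_l-W_l')^*(QW_l'\mathbf x'-\mathbf A^*\mathbf y_l).
\end{aligned} \tag{3.4}
$$

Since $\|\operatorname{diag}(\mathbf v)\|\le\|\mathbf v\|$ and $rR=B_uB_s$,

$$
\|\mathbf e_l\|\le\big(2\|\mathbf A\|^2rR+\|\mathbf A^*\mathbf y_l\|\big)\|\mathbf w_l-\mathbf w_l'\|\le L_{su}\|\mathbf w_l-\mathbf w_l'\|. \tag{3.5}
$$

By (3.4), the two arguments of $F$ differ by

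$$
G(\mathbf x-\mathbf x')-\eta\sum_{l\in J}\mathbf e_l,\qquad\text{where } G=(1-\eta\mu)I-\eta\sum_{l\in J}W_l^*QW_l. \tag{3.6}
$$

Each $W_l^*QW_l=(\mathbf AW_l)^*(\mathbf AW_l)$ is positive semidefinite with norm at most $r^2\|\mathbf A\|^2$. Hence $G$ is Hermitian with eigenvalues in $[1-\eta\Lambda,\,1-\eta\mu]$, where $\Lambda=\mu+|J|r^2\|\mathbf A\|^2$. This $\Lambda$ is $L_{uu}$ for the image update and $L_{ss}$ for a sensitivity update, so $(1+L)\|G\|\le a$. As $F$ is $(1+L)$-Lipschitz, (3.5) and (3.6) give (3.3). ∎

The main result now follows by applying the lemma to consecutive iterations.

**Theorem 3.8 ([11, Theorem 3.16]).** *Under Assumptions 3.2 and 3.3 and Condition 3.4, the sequence $\mathbf z^{(k)}=(\mathbf u^{(k)},\mathbf s_1^{(k)},\dots,\mathbf s_{N_c}^{(k)})$ converges to a fixed point $\hat{\mathbf z}$ of (2.2). With $q\in(0,1)$ given by (3.2), for every $k\ge0$,*

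$$
\|\mathbf z^{(k)}-\hat{\mathbf z}\|\le\frac{q^k}{1-q}\Big(\|\mathbf u^{(1)}-\mathbf u^{(0)}\|+\sum_{l=1}^{N_c}\|\mathbf s_l^{(1)}-\mathbf s_l^{(0)}\|\Big). \tag{3.7}
$$

*Proof.* Put $U_k=\|\mathbf u^{(k+1)}-\mathbf u^{(k)}\|$, $V_k=\sum_l\|\mathbf s_l^{(k+1)}-\mathbf s_l^{(k)}\|$, and $D_k=U_k+V_k$. Assumption 3.2 supplies the bounds needed in Lemma 3.7. Applying the lemma to the image update, and summing it over the $N_c$ sensitivity updates, gives

$$
U_{k+1}\le aU_k+bV_k,\qquad V_{k+1}\le aV_k+cU_{k+1}. \tag{3.8}
$$

Adding these gives $D_{k+1}\le(a+b)D_k+cD_{k+1}$. By Property 3.6, this means $D_{k+1}\le qD_k$ with $0<q<1$. Therefore

$$
\sum_{j\ge k}\|\mathbf z^{(j+1)}-\mathbf z^{(j)}\|\le\sum_{j\ge k}D_j\le\frac{q^k}{1-q}D_0 .
$$

So the series $\hat{\mathbf z}=\mathbf z^{(0)}+\sum_{j\ge0}(\mathbf z^{(j+1)}-\mathbf z^{(j)})$ converges absolutely, and its tail satisfies (3.7). The updates (2.2) are continuous, so $\hat{\mathbf z}$ is a fixed point. ∎

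This completes the proof of the theorem. Because Lemma 3.7 is not restricted to consecutive iterates, it also gives the following statement.

**Corollary 3.9.** *Fix the data, the sub-networks, the parameters, and $B_u,B_s>0$, and let Assumption 3.3 and Condition 3.4 hold.*

1. *For every sequence (2.2) satisfying Assumption 3.2, the bound (3.7) also holds with $7/9$ in place of $q$.*
2. *All sequences (2.2) satisfying Assumption 3.2 with these $B_u,B_s$ have the same limit.*
3. *If $\|F_u(\mathbf x)\|\le B_u$ and $\|F_s(\mathbf x)\|\le B_s$ for all $\mathbf x$, then (2.2) has exactly one fixed point and converges to it from every initialization.*

*Proof.* See Appendix A. ∎

*Remark 3.10.* The extra hypothesis in part 3 holds when the sub-networks end with projections onto the balls of radii $B_u$ and $B_s$. This is the design described in [11, (2.13) and Remark 3.5].

## 4. Examples

The proofs do not depend on this section. In all three examples, $M=N=N_c=1$ and $\mathbf A=1$. In the first two we also take $y_1=0$, $B_u=B_s=1$, $L=1/2$, $\beta=\alpha$, and $\eta_u=\eta_s=\eta$. Then $L_{su}=2$, and Condition 3.4 becomes

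$$
\frac7{9\alpha}<\eta<\min\Big\{\frac{11}{9(\alpha+1)},\ \frac19\Big\}. \tag{4.1}
$$

### 4.1. Comparison of the rates

For $7<\alpha\le10$, every $\eta\in(7/(9\alpha),1/9)$ satisfies (4.1). As $\alpha\downarrow7$, each of $a,b,c$ tends to $1/3$, so $q\to1$. Thus $q$ can be arbitrarily close to $1$ under Condition 3.4, while the rate $7/9$ remains valid.

### 4.2. Effect of the common bound

Take $\alpha=16$, $\eta=1/16$, and $F_u(x)=F_s(x)=-x$. Assumption 3.3 and (4.1) hold, and the iteration is

$$
u^{(k+1)}=\tfrac1{16}|s^{(k)}|^2u^{(k)},\qquad s^{(k+1)}=\tfrac1{16}|u^{(k+1)}|^2s^{(k)}.
$$

Both $(0,0)$ and $(4,4)$ are fixed points, and only the first obeys the bounds $B_u=B_s=1$. The common bound in part 2 of Corollary 3.9 therefore cannot be dropped.

### 4.3. Finite differences and mixed derivatives

The function $g_l(\mathbf x,\mathbf w)$ contains both $\mathbf w$ and $\overline{\mathbf w}$, so its derivative in $\mathbf w$ is in general only real-linear. The matrices in [11, (A.5), (A.6)] do not capture this. For $y_1=2$ and $u=s=1$ they vanish, whereas $g_1(1,1+it)=-1+2it+t^2$ has a nonzero derivative at $t=0$.

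The mixed Lipschitz estimates that [11] draws from these matrices are nevertheless correct within the bounds $B_u,B_s$. They follow from (3.4) and (3.5) with $\mathbf x=\mathbf x'$.

## 5. Conclusion and discussion

Under the boundedness, Lipschitz, and step-size hypotheses of [11], linear convergence of BPMRI-Net follows from the identity (3.4) and a geometric series. The argument preserves every constant of the original theorem. It also shows that the limit does not depend on the initialization, among sequences obeying the same bounds.

The hypotheses remain restrictive, since Condition 3.4 forces $\alpha$ and $\beta$ to be large relative to the coupling constant $L_{su}$. We do not verify Assumption 3.3 for any particular trained network, and we make no claim about the distance between the fixed point and the true image.

## Appendix A. Proof of Corollary 3.9

*Proof.* By Property 3.6, the recursions (3.8) give $U_{k+1}\le\frac13D_k$ and $V_{k+1}\le\frac13D_k+\frac13U_{k+1}\le\frac49D_k$. Hence

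$$
D_{k+1}\le\tfrac79D_k. \tag{A.1}
$$

Summing the geometric series as in Theorem 3.8 proves part 1.

For part 2, let $\mathbf z^{(k)}$ and $\tilde{\mathbf z}^{(k)}$ be two such sequences. Redefine $U_k=\|\mathbf u^{(k)}-\tilde{\mathbf u}^{(k)}\|$, $V_k=\sum_l\|\mathbf s_l^{(k)}-\tilde{\mathbf s}_l^{(k)}\|$, and $D_k=U_k+V_k$. Lemma 3.7 gives (3.8) for these quantities as well, and therefore (A.1). So $D_k\to0$, and the two limits agree.

For part 3, start from any $\mathbf z^{(0)}$. The sequence $\mathbf z^{(1)},\mathbf z^{(2)},\dots$ follows (2.2) and satisfies Assumption 3.2, because its blocks are values of $F_u$ and $F_s$. By Theorem 3.8 and part 2, it converges to a fixed point that does not depend on $\mathbf z^{(0)}$. Any fixed point generates a constant sequence, so it must equal this limit. ∎
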